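# Counterfactual Scenarios in Planning: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual scenario is a cheapest modification of a planning problem after which some plan, or every plan, satisfies an LTL$_f$ formula. Gigante, Leofante and Micheli studied six versions of the question whether one exists within a budget $K$. They stated that five are PSPACE-complete and that the sixth lies in $\mathrm{NEXP}^{\mathrm{NP}}$. We treat all six with one reachability lemma and three short cases. When plans may revisit states and $K$ is unary, all six are PSPACE-complete. With binary $K$, the four that edit the initial state or the goal remain so, and the two that edit preconditions lie in NEXP. We also show that these conventions cannot be dropped unless PSPACE = NEXP. With binary $K$ the existential precondition problem is NEXP-complete, and with only loop-free plans every version is hard for NEXP or coNEXP.

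## 1 Introduction

When a planning problem lacks the plans that its user wants, a small change that produces them can serve as an explanation. Gigante, Leofante and Micheli (2025), henceforth GLM, call the changed problem a *counterfactual scenario*. They allow edits to the initial state, the goal or the action preconditions, and require either some plan ($\exists$) or all plans ($\forall$) to satisfy a temporal formula. Their main result (their Table 1 and Theorems 1–6) places the universal precondition problem in $\mathrm{NEXP}^{\mathrm{NP}}$ and states that the other five are PSPACE-complete.

**Contributions.** We give a short proof of these bounds (Theorem 1), under the conventions below. It handles both quantifiers at once and lowers $\mathrm{NEXP}^{\mathrm{NP}}$ to NEXP. It cites only Savitch's theorem and the PSPACE-hardness of plan existence.

Two points in GLM's statement need care.

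- *Loops.* GLM define plans as arbitrary valid action sequences, and then declare them loop-free without loss of generality. For temporal specifications this does lose generality. We allow loops, as GLM's polynomial-space algorithms do.
- *Budget.* GLM do not say how $K$ is encoded. We prove five of their six bounds for both encodings. The PSPACE bound for existential precondition edits is proved **only for unary $K$**.

Theorem 2 shows that, unless PSPACE = NEXP, this last bound is false for binary $K$, and all five PSPACE bounds are false for loop-free plans. Barring that collapse, we therefore prove each of the six bounds under every combination of these conventions for which it is true. Theorem 1 does not depend on Theorem 2.

**Related work.** GLM's is the only earlier proof we know. We keep their hardness reduction and their ideas of enumerating initial states, counting bad goal states and guessing precondition edits. Our Lemma 1 is the standard subformula-labelling argument of temporal model checking (Sistla and Clarke 1985; for finite traces, De Giacomo and Vardi 2013 and Bansal et al. 2023), which we prove in full. Earlier work modifies planning problems to restore solvability (Göbelbecker et al. 2010) or to admit a given plan (Lin and Bercher 2021). Pozanco, Borrajo and Veloso (2026) survey the area.

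**Structure of the paper.** After an example in Section 2, Sections 3 and 4 fix the definitions. Section 5 contains the whole proof of the main theorem, and Section 6 shows that its conventions are necessary. Sections 7 and 8 compare the proofs and note what remains.

## 2 A motivating example

**Example 1.** A lamp has one fluent $\ell$ ("lit"), initially false. Action `on` lights a dark lamp, and `off` darkens a lit one. The goal is $\neg\ell$ and the specification is $\Diamond\ell$. Every nonempty plan satisfies the specification, and every nonempty plan revisits the initial state. Discarding loops would discard all the plans that the user wants.

**Example 2.** Suppose we edit the goal so that *all* plans satisfy $\Diamond\ell$. The dark state must go, because the empty plan ends there. The lit state must then be added, so that a plan remains. The cost is 2.

**Example 3.** Suppose instead that the switch is stuck, so `on` has precondition $\bot$, and that we want some plan to light the lamp twice. Enabling `on` in the dark state is enough. The edit is used twice and paid for once.

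## 3 Preliminaries

**Definition 1 (Planning problem).** A *planning problem* $P=\langle F,A,I,G\rangle$ has finite sets $F$ of Boolean fluents and $A$ of actions. A *state* is a truth assignment to $F$. The initial state is $I$, and the goal $G$ is a propositional formula over $F$. Each action $a$ has a propositional precondition $\mathrm{pre}_a$ and assigns constants to some fluents, turning a state $s$ into a state $a(s)$.

We identify a propositional formula with the set of states satisfying it, and a state with the conjunction of literals describing it.

**Definition 2 (Plan).** The *trace* of an action sequence $a_0,\dots,a_{n-1}$, with $n\ge0$, is $s_0,\dots,s_n$, where $s_0=I$ and $s_{i+1}=a_i(s_i)$. The sequence is a *plan* if $s_i\in\mathrm{pre}_{a_i}$ for all $i<n$ and $s_n\in G$. It is *loop-free* if the $s_i$ are distinct.

LTL$_f$ formulas are built from fluents using Boolean connectives, $\bigcirc$ and $\mathcal U$. At position $i$ of a trace:

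- $\bigcirc\alpha$ holds if $i<n$ and $\alpha$ holds at $i+1$;
- $\alpha\,\mathcal U\,\beta$ holds if $\beta$ holds at some $j\ge i$ and $\alpha$ holds at $i,\dots,j-1$.

We abbreviate $\Diamond\alpha=\top\,\mathcal U\,\alpha$ and $\Box\alpha=\neg\Diamond\neg\alpha$. Weak tomorrow is $\neg{\bigcirc}\neg\alpha$. An action sequence *satisfies* a formula if the formula holds at position 0 of its trace.

We use two classical facts. Nondeterministic polynomial space equals PSPACE (Savitch 1970). Deciding whether a planning problem has a plan is PSPACE-hard (Bylander 1994).

## 4 Classes of Counterfactual Scenarios

GLM's three change relations each flip one bit per step:

- $C_{\mathit{init}}$ flips the value of one fluent in $I$;
- $C_{\mathit{goal}}$ flips the membership of one state in $G$;
- $C_{\mathit{act}}$ flips the membership of one state in one precondition.

**Definition 3 (Existence problem).** Fix an LTL$_f$ formula $\psi$. A planning problem is *$\exists$-feasible* if some plan satisfies $\psi$. It is *$\forall$-feasible* if it has a plan and all its plans satisfy $\psi$. For $Q\in\{\exists,\forall\}$, the problem $\mathrm{CSEP}_Q(C)$ takes $P$, $\psi$ and $K\ge0$. It asks whether at most $K$ steps of $C$ can turn $P$ into a $Q$-feasible problem.

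A counterfactual scenario is a feasible problem reached in the fewest steps, so this is GLM's decision problem.

Flips commute and repeated flips cancel, so we need only consider *sets* of at most $K$ flips. Flipping a state $t$ in a formula $\varphi$ replaces it by $\varphi\lor t$ or $\varphi\land\neg t$. Each flip thus adds $O(|F|)$ symbols to the problem.

## 5 The Complexity of Finding Counterfactuals

| | $C_{\mathit{init}}$ | $C_{\mathit{goal}}$ | $C_{\mathit{act}}$, unary $K$ | $C_{\mathit{act}}$, binary $K$ |
|---|---|---|---|---|
| $\exists$ | PSPACE-c. | PSPACE-c. | PSPACE-c. | NEXP-c. |
| $\forall$ | PSPACE-c. | PSPACE-c. | PSPACE-c. | in NEXP |

*Table 1: Results when plans may revisit states. NEXP-hardness comes from Theorem 2, and everything else from Theorem 1.*

**Lemma 1.** *Whether some plan of $P$ satisfies an LTL$_f$ formula $\varphi$ can be decided in polynomial space. It can also be decided in time $2^{O(|F|+|\varphi|)}\,|P|^{O(1)}$.*

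*Proof.* Label position $i$ of a trace $s_0,\dots,s_n$ with the set $T_i$ of subformulas of $\varphi$ that hold there, and put $T_{n+1}=\emptyset$. Then $T_i=\delta(s_i,T_{i+1})$ for a polynomial-time function $\delta$, which evaluates subformulas from the inside out:

- fluents are read from $s_i$, and Boolean connectives are evaluated as usual;
- $\bigcirc\alpha\in T_i$ iff $\alpha\in T_{i+1}$;
- $\alpha\,\mathcal U\,\beta\in T_i$ iff $\beta\in T_i$, or both $\alpha\in T_i$ and $\alpha\,\mathcal U\,\beta\in T_{i+1}$.

Form a graph on the pairs $(s,T)$, with an edge from $(a(s),T)$ to $(s,\delta(s,T))$ whenever $s\in\mathrm{pre}_a$. The labelled traces of plans, read backwards, are exactly the paths from a pair $(t,\delta(t,\emptyset))$ with $t\in G$ to a pair $(I,T)$. We must decide whether such a path can end with $\varphi\in T$.

Guessing the path one vertex at a time gives the space bound, by Savitch's theorem. Searching the graph, which has at most $2^{|F|+|\varphi|}$ vertices, gives the time bound. ∎

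**Theorem 1.** *Let plans be allowed to revisit states, and let $Q\in\{\exists,\forall\}$. Then $\mathrm{CSEP}_Q(C)$ is PSPACE-hard for every change relation $C$. Moreover:*

1. *$\mathrm{CSEP}_Q(C_{\mathit{init}})$ and $\mathrm{CSEP}_Q(C_{\mathit{goal}})$ are PSPACE-complete, for unary or binary $K$.*
2. *$\mathrm{CSEP}_Q(C_{\mathit{act}})$ is PSPACE-complete for unary $K$, and lies in NEXP for binary $K$.*

*Proof.* With $K=0$ and $\psi=\top$ the question is plan existence, which gives hardness.

For the upper bounds, let $\chi=\bot$ if $Q=\exists$, and $\chi=\neg\psi$ if $Q=\forall$. For either quantifier, a problem is feasible exactly when

$$\text{some plan satisfies }\psi\text{ and no plan satisfies }\chi. \tag{$*$}$$

This takes two applications of Lemma 1 to test.

*Initial states, or unary $K$.* A candidate set has at most $|F|$ flips in the first case and at most $K$ in the second. The set and the edited problem therefore have polynomial size. Enumerate the candidates and test $(*)$ on each, reusing space.

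*Goals.* Let $W$ be the set of states $t$ such that $\langle F,A,I,t\rangle$ has a plan satisfying $\psi$. Define $B$ in the same way from $\chi$. By Lemma 1, membership in either set is decidable in polynomial space.

By $(*)$, a new goal is feasible iff it meets $W$ and misses $B$. So it must omit $G\cap B$ and contain some $t\in W\setminus B$. For any such $t$, the goal $(G\setminus B)\cup\{t\}$ is feasible and makes no other change. The answer is therefore yes iff

$$|G\cap B|+|\{t\}\setminus G|\le K\quad\text{for some }t\in W\setminus B.$$

Two passes over the states, with a counter of $|F|+1$ bits, decide this in polynomial space.

*Preconditions with binary $K$.* Guess a set of at most $K$ among the $|A|\,2^{|F|}$ possible flips. The edited problem has at most exponential size and the same fluents. By the time bound of Lemma 1, $(*)$ can be tested in exponential time. ∎

**Remark.** GLM's $\mathrm{NEXP}^{\mathrm{NP}}$ bound also holds if only loop-free plans count, essentially by their argument. Guess the flips and write out the state graph. Each half of $(*)$ is then settled by one NP query: does this explicit graph have a simple path from $I$ to $G$ that satisfies a given formula?

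## 6 The Hardness of the Other Conventions

A *succinct graph* has vertex set $\{0,1\}^m$ and is given by a Boolean circuit that decides adjacency.

**Proposition 1** (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). *For succinct graphs, 3-colourability and the existence of a Hamiltonian path are both NEXP-complete.*

Using one variable per gate, we can write in polynomial time a propositional formula $e(u,v,g)$ such that $u$ and $v$ are adjacent iff $e(u,v,g)$ holds for some $g$.

Both reductions use a planning problem in which the specification maintains a binary counter even while the state forgets it. The fluents include three bit vectors $x,y,z$, and we put $N=2^{|x|}$. The actions are:

- for each bit of $x,y,z$ and each truth value, an action writing that value to that bit;
- `erase`, which sets $x$ and $z$ to zero;
- `ask`, which leaves $x,y,z$ unchanged.

Each action $a$ also has a marker fluent $f_a$, which it makes true and all other actions make false. Initially every fluent is false. The goal is $\top$, and so is every precondition except that of `ask`, which we choose later. Let $\sigma(b)$ be the state with $x=z=0$, $y=b$, and $f_{\mathtt{erase}}$ as the only true marker.

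Let $\theta(x,y,z,y')$ be a propositional formula that does not depend on $y'$ when $x=N-1$. Call $b_0,\dots,b_{N-1}$ a *$\theta$-sequence* if for each $i<N$ some $z_i$ satisfies $\theta(i,b_i,z_i,b_{i+1})$, where $b_N$ is arbitrary.

Put $L=|x|+|y|+|z|+2$, read each primed bit $p'$ as $\bigcirc^Lp$, and let $c=\bigcirc f_{\mathtt{erase}}\land\bigcirc\bigcirc f_{\mathtt{ask}}$. Define the polynomial-size formula

$$\psi_\theta=\Diamond(c\land x=0)\ \land\ \Box\Big(c\to\theta\land\big(x=N-1\ \lor\ (\bigcirc^Lc\land x'=x+1)\big)\Big).$$

**Lemma 2.**

1. *An action sequence satisfying $\psi_\theta$ executes `ask` in the states $\sigma(b_0),\dots,\sigma(b_{N-1})$, at distinct steps, for some $\theta$-sequence $(b_i)$.*
2. *For every $\theta$-sequence $(b_i)$, some action sequence satisfies $\psi_\theta$ and executes `ask` only in the states $\sigma(b_i)$. It is loop-free if the $b_i$ are distinct.*

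*Proof.* (1) Take a position $j$ where $c\land x=0$ holds. By induction, $c\land x=i$ holds at $j+iL$ for every $i<N$. Since $\theta$ also holds at these positions, their values of $y$ form a $\theta$-sequence $(b_i)$. From position $j+iL$, the action `erase` leads to $\sigma(b_i)$, and `ask` follows.

(2) Perform rounds $i=0,\dots,N-1$, each of $L$ steps. In round $i$, write every bit of $b_i$ and $z_i$ to $y$ and $z$, execute `erase` and `ask`, and write every bit of $(i+1)\bmod N$ to $x$. Use the same order of bits in every round. Then $c$ holds exactly at the positions just before each `erase`, where $(x,y,z)=(i,b_i,z_i)$. Hence $\psi_\theta$ holds.

Suppose the $b_i$ are distinct. Only the initial state has no true marker. In any other state, the marker identifies which step of a round produced it. The round is identified by $x=i$ if that step precedes `erase`, and by $y=b_i$ otherwise. So no state repeats. ∎

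**Theorem 2.**

1. *If plans may revisit states and $K$ is binary, then $\mathrm{CSEP}_\exists(C_{\mathit{act}})$ is NEXP-hard.*
2. *If only loop-free plans count, then for every $C$, $\mathrm{CSEP}_\exists(C)$ is NEXP-hard and $\mathrm{CSEP}_\forall(C)$ is coNEXP-hard, already for $K=0$.*

*Proof.* (1) We reduce from succinct 3-colourability. Let $x=(u,v,g,d)$ and $y=(w,h)$, where $u,v,w$ are vertices and $d,h\in\{0,1,2,3\}$. Let $z$ be empty. Take $\mathrm{pre}_{\mathtt{ask}}=\bot$, the budget $K=2^m$, and the specification $\psi_\theta$ for

$$\theta=\big(d=0\to w=u\land h\ne0\big)\ \land\ \big(d\ne0\land e(u,v,g)\to w\in\{u,v\}\land h\ne d\big).$$

Call a set $H$ of values of $y$ a *cover* if for every $x$ some $y\in H$ satisfies $\theta$. The instance is positive iff there is a cover of size at most $K$. In one direction, the values $b_i$ of Lemma 2(1) form a cover, and each distinct value needs its own flip of $\mathrm{pre}_{\mathtt{ask}}$. In the other, choose a $\theta$-sequence within $H$, enable `ask` in $\sigma(b)$ for each $b\in H$, and apply Lemma 2(2).

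By the first conjunct of $\theta$, a cover contains a pair $(u,h)$ with $h\ne0$ for each of the $K$ vertices $u$. A cover of size at most $K$ is therefore a map from the vertices to $\{1,2,3\}$. By the second conjunct, such a map is a cover iff, for every edge and every colour $d$, some endpoint has a colour other than $d$. This says that the colouring is proper.

(2) We reduce from succinct Hamiltonian path. Let $|x|=|y|=m$, let $z$ hold the gate variables, and take $\mathrm{pre}_{\mathtt{ask}}=\top$ and

$$\theta=(x=N-1)\lor e(y,y',z).$$

Every action sequence is now a plan, and the Hamiltonian paths are exactly the $\theta$-sequences without repetition. A loop-free plan visits each $\sigma(b)$ at most once. By Lemma 2, some loop-free plan satisfies $\psi_\theta$ iff there is a Hamiltonian path. This proves the existential claim.

The empty plan is loop-free, so the problem is $\forall$-feasible for $\neg\psi_\theta$ iff there is no Hamiltonian path. This proves the universal claim. ∎

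Since PSPACE is closed under complement, a PSPACE bound for any problem in Theorem 2 would imply PSPACE = NEXP.

## 7 Discussion

GLM give five separate membership proofs. These rest on a translation of planning into LTL$_f$, on LTL$_f$ satisfiability, on a theorem about minimum-weight models, and on a bounded SAT encoding. Lemma 1 replaces all four tools. Condition $(*)$ removes the split between the quantifiers, and one inequality replaces both goal algorithms and their case analyses.

The examples show two places where the arguments give different answers. GLM's Algorithm 1 does not check that its witnessing plan ends outside $B$, so it accepts Example 2 with $K=1$. The proof of their Theorem 5 charges for every *use* of a relaxed action, so it assigns cost 2 to Example 3, where their definition gives cost 1. The reduction in Theorem 2(1) exploits exactly this reuse of edits.

## 8 Future work

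For universal precondition edits with a binary budget and unrestricted plans, we have proved PSPACE-hardness and membership in NEXP. We have not closed that gap. It would also be useful to know which fragments of LTL$_f$ keep precondition edits in PSPACE under binary budgets.
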